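# Complete Edge Orientation in Causal Additive Models with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise can orient edges that conditional independence leaves undirected. Beyond two variables, exact descriptions of the orientable edges have required Gaussian noise or linear functions. We give such a description for causal additive models with arbitrary smooth functions and arbitrary smooth positive noise densities. Under a condition weaker than faithfulness, two Markov equivalent directed acyclic graphs (DAGs) represent the same distribution if and only if they are linked by moves of three explicit kinds. Two of them reverse a single edge. The third reorients a set of nodes at once and cannot be broken into steps of bounded size, so identifiability is not a pairwise property. Nevertheless, we prove that the source nodes determine the DAG up to reversals of linear Gaussian edges. This leads to an algorithm that orients exactly the identifiable edges with polynomially many local regression tests and no identifiability assumption. We also show that sequential pairwise orientation can reverse every edge of an identifiable model.

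## 1. Introduction

A structural causal model ties each variable to its parents in a DAG. Conditional independence reveals this DAG only up to Markov equivalence, which is summarized by a completed partially directed acyclic graph (CPDAG). To go further, one restricts the structural equations. A standard choice is the causal additive model (CAM)

$$
X_j=\sum_{i\in \mathrm{pa}(j)} f_{ji}(X_i)+\varepsilon_j,\qquad j=1,\dots,p, \tag{1}
$$

with independent noise variables.

Huang and Zhou (2025) proposed to orient the undirected edges of a CPDAG one at a time, each by a bivariate comparison given the parents found so far. Their analysis presupposes a condition that makes the whole DAG identifiable. This raises two questions. Which edges can be oriented when no such condition is imposed? Can the direction of an edge always be settled by comparing it with its own reversal? We answer both for model (1).

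### 1.1 Relevant Work

For two variables, Hoyer et al. (2008a) showed that an additive noise model can be reversed only if a differential equation holds. Zhang and Hyvärinen (2009) listed its solutions under additional regularity conditions. Peters et al. (2014) proved multivariate identifiability for *restricted* models, in which this equation fails for every edge and every admissible conditioning set. Their condition is sufficient and concerns the whole graph. It does not describe what remains identifiable when it is violated.

Exact multivariate results are known in two settings. Hoyer et al. (2008b) characterized equivalence among linear models with arbitrary noise. For Gaussian noise, nonlinear CAMs are identifiable (Peters et al., 2014; Bühlmann et al., 2014), and Rothenhäusler et al. (2018) allowed linear and nonlinear functions to coexist. They proved that the faithful representations of a distribution are connected by reversals of covered linear edges, and noted that this characterization requires Gaussian noise. To our knowledge, the case of arbitrary functions together with arbitrary noise has remained open. Ni (2026) gives a recent review.

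We borrow several ideas. Connecting equivalent DAGs by covered edges is due to Chickering (1995), and repeated removal of sinks is the basis of RESIT (Peters et al., 2014). The exceptional bivariate densities belong to the theory of conditionally specified distributions (Arnold et al., 1999). One of them expresses the Kummer–gamma independence property of Hamza and Vallois (2016), which Piliszek and Wesołowski (2016) extended to trees.

### 1.2 Contribution of This Work

Our results are as follows.

- We characterize all CAM representations of a distribution within a Markov equivalence class. This gives a necessary and sufficient condition for identifiability (Theorem 1).
- We show that the sources determine the DAG up to linear Gaussian reversals (Theorem 2).
- We give a sound and complete orientation algorithm that uses polynomially many tests (Theorem 3).
- We construct arbitrarily large sparse models that are not identifiable, although each of their proper ancestral submodels is (Proposition 1). A related example shows that the population guarantee of Huang and Zhou (2025) does not hold as stated (Proposition 2).

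Section 2 fixes notation. Section 3 states the characterization, Section 4 presents the algorithm, and Section 5 gives the examples. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Directed Acyclic Graph

Write $\mathrm{pa}_G(j)$ and $\mathrm{ch}_G(j)$ for the parents and children of $j$ in a DAG $G$. A *source* has no parents and a *sink* has no children. A set is *ancestral* if it contains the parents of all its members. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$.

### 2.2 Markov Equivalence Class

Fix a CPDAG $\mathcal E$, and let $[\mathcal E]$ be the class it represents. We use three standard facts.

**(F1)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Reversing a covered edge gives an equivalent DAG (Chickering, 1995).

**(F2)** The graph $\mathcal E$ is a chain graph with chordal undirected components. All nodes of a component $K$ have the same parent set $\mathrm{pa}(K)$ in $\mathcal E$. The members of $[\mathcal E]$ arise by orienting each component separately, without directed cycles or v-structures (Andersson et al., 1997).

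**(F3)** Any ordering of a clique of $K$ begins a topological order of some such orientation, by maximum cardinality search (Tarjan and Yannakakis, 1984). Since there are no v-structures, an induced path in $K$ that starts at a node without parents in $K$ is directed away from that node.

We call $K$ a *root component* if $\mathrm{pa}(K)=\varnothing$. By (F3), every member of $[\mathcal E]$ has exactly one source in each root component. It has no other sources.

The following condition on the distribution $P$ of $X$ is assumed throughout.

**Assumption 1.** For every $G\in[\mathcal E]$, the distribution $P$ is Markov to $G$, and for every edge $i\to j$ of $G$, the variables $X_i$ and $X_j$ are dependent given $X_{\mathrm{pa}_G(j)\setminus\{i\}}$.

In other words, no member of the class has a superfluous edge. Faithfulness implies this. The assumption is inherited by the submodel on an ancestral set, because any equivalent reorientation of that set extends to a member of $[\mathcal E]$.

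### 2.3 Additive Noise Models

Smooth means infinitely differentiable. We say that $X_j$ is *additive given $S$* if

$$X_j=\sum_{i\in S}f_i(X_i)+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp X_S,$$

where the $f_i$ are smooth and $\varepsilon$ has a smooth positive density on $\mathbb R$. The DAGs in the class on which $P$ is a CAM form the set

$$\mathcal D(P)=\{G\in[\mathcal E]: X_j\text{ is additive given }\mathrm{pa}_G(j)\text{ for every }j\}.$$

We assume that this set is nonempty. An edge is *identifiable* if it has the same direction throughout $\mathcal D(P)$. The DAG is identifiable if $|\mathcal D(P)|=1$.

A noise $\varepsilon$ is *log-gamma* if $e^{\lambda\varepsilon}$ has a gamma distribution for some $\lambda\ne0$. It is *log-F* if $e^{\lambda\varepsilon}$ is distributed as a ratio of independent gamma variables. Gumbel and logistic noise are examples of the two types.

## 3. Characterization of Equivalent Models

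### 3.1 Three Moves

Given nonzero constants $\lambda_j$, put $U_j=e^{\lambda_jX_j}$ and $u_j=e^{\lambda_jx_j}$. Densities always refer to $X$, even when written in terms of $u$.

**Definition 1 (Gamma Model).** A node $j$ is a *gamma node* if, given its parents, $U_j$ is gamma distributed with shape $k_j>0$ and rate

$$\rho_j=c_j\prod_{i\in\mathrm{pa}(j)}(d_{ji}+u_i),\qquad c_j>0,\quad d_{ji}\ge0 .$$

A CAM with a single source $s$ is a *gamma model* if all its other nodes are gamma nodes.

A gamma node has log-gamma noise and functions $f_{ji}(x)=-\lambda_j^{-1}\log(d_{ji}+e^{\lambda_ix})$, which are softplus or linear. If $p_s$ is the density of the source, a gamma model has density proportional to

$$
p_s(x_s)\,e^{-E(u)}\prod_i h_i(u_i),\qquad E=\sum_{j\ne s}u_j\rho_j,\qquad h_i=u_i^{k_i}\prod_{j\in\mathrm{ch}(i)}(d_{ji}+u_i)^{k_j}, \tag{2}
$$

where $k_s=0$. The polynomial $E$ is multi-affine, that is, affine in each $u_i$.

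**Definition 2 (Moves).** Let $G\in\mathcal D(P)$.

1. A *Gaussian move* reverses a covered edge $i\to j$ for which $f_{ji}$ is affine and $\varepsilon_i,\varepsilon_j$ are Gaussian.

2. A *beta move* reverses an edge $i\to j$ with $\mathrm{pa}(i)=\varnothing$ and $\mathrm{pa}(j)=\{i\}$, when $(X_i,X_j)$ has density proportional to
$$u_i^a u_j^b(A+Bu_i+Cu_j+Du_iu_j)^{-c}. \tag{3}$$

3. A *gamma move* applies to an ancestral set $R$ whose submodel is a gamma model with source $s$. It reorients edges inside $R$ to give a DAG $G'\in[\mathcal E]$ with a single source $s'\ne s$ in $R$. The move is allowed if the new orientation of $R$ admits parameters $k'_j,c'_j,d'_{ji}$, with the same $\lambda_j$, and there are constants $b,b'$, such that
$$
E'-E=bu_s-b'u_{s'},\qquad h_i'=h_i\ \ (i\in R\setminus\{s,s'\}),\qquad p_s\propto e^{-bu_s}h_s'/h_s. \tag{4}
$$

The first condition in (4) is a polynomial identity. The second matches finitely many exponents, and the third prescribes the law of the source.

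### 3.2 Main Results

**Theorem 1.** *Let $G\in\mathcal D(P)$. A DAG belongs to $\mathcal D(P)$ if and only if it is obtained from $G$ by a finite sequence of Gaussian, beta and gamma moves. In particular, $G$ is identifiable if and only if no move applies to it.*

Beta and gamma moves change a source. The next result shows that the choice of sources accounts for all non-Gaussian ambiguity.

**Theorem 2.** *Two members of $\mathcal D(P)$ with the same sources are connected by Gaussian moves alone.*

Thus, up to Gaussian moves, a root component $K$ has at most $|K|$ valid orientations, and every other component has one. Theorem 1 also gives criteria that involve only part of the model.

**Corollary 1.** *Let $G\in\mathcal D(P)$.*

*(a) Suppose that no source of $G$ has a density proportional to*

$$e^{-bu}\prod_{l=1}^L(r_l+u)^{e_l},\qquad u=e^{\lambda x},\quad r_l\ge0,\quad b,e_l\in\mathbb R. \tag{5}$$

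*Then $\mathcal D(P)$ is connected by Gaussian moves. Hence $G$ is identifiable if and only if it has no covered linear edge with Gaussian noise at both ends.*

*(b) Let $j$ have at least one parent and non-Gaussian noise. Every edge at $j$ is identifiable, unless $\varepsilon_j$ is log-gamma or log-F and every $f_{ji}$ has the form $\alpha\log\{(A+Be^{\lambda x})/(C+De^{\lambda x})\}$.*

For Gaussian noise and smooth functions, part (a) recovers the connectivity theorem of Rothenhäusler et al. (2018). Part (b) places no identifiability condition on the other equations.

### 3.3 Key Idea: Moving a Node through Its Children

Suppose that a node $t$ could be a sink in the class and is additive given all adjacent nodes, but has children in $G$. We integrate these children out, last child first.

Apart from the bivariate case, only two things can happen. Either the conditional law of $X_t$ stays Gaussian, and Gaussian moves turn $t$ into a sink. Or it starts as log-gamma and gains a factor $(r+u)^{-k}$ with each child. These factors do not cancel, and they prevent $X_t$ from being additive given a nonempty parent set. So in the second case $t$ must be a source.

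## 4. Complete Edge Orientation

The algorithm uses an oracle that reports whether $X_j$ is additive given $S$. This is the population version of an additive regression followed by a residual independence test.

Let $K$ be an undirected component and $K'\subseteq K$. A node $t\in K'$ is *removable* if its neighbors in $K'$ form a clique and $X_t$ is additive given these neighbors together with $\mathrm{pa}(K)$.

The routine $\mathrm{Peel}(K,T)$ starts with $K'=K$. It deletes removable nodes outside the protected set $T$, one at a time and in any order, until none is left.

> **Algorithm 1: Complete Orientation**
>
> For each undirected component $K$ of $\mathcal E$:
>
> 1. If $\mathrm{pa}(K)\neq\varnothing$, set $\mathcal T_K=\{\varnothing\}$. Otherwise, let $\mathcal T_K$ consist of the sets $\{s\}$ for which $\mathrm{Peel}(K,\{s\})$ leaves only $s$.
> 2. For each $T\in\mathcal T_K$ and $j\in K$, run $\mathrm{Peel}(K,T\cup\{j\})$. Mark $j\to i$ for every deleted neighbor $i$ of $j$.
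> 3. Orient each edge of $K$ for which only one direction is marked.

**Theorem 3.** *The following hold for every choice of deletion order.*

*(a) A node $s$ of a root component $K$ is a source of some member of $\mathcal D(P)$ if and only if $\{s\}\in\mathcal T_K$. For $T\in\mathcal T_K$, the run $\mathrm{Peel}(K,T)$ leaves exactly $T$. Taking one such run per component, and directing each edge toward the endpoint deleted first, gives a member of $\mathcal D(P)$.*

*(b) Algorithm 1 marks a direction of an undirected edge if and only if it occurs in some member of $\mathcal D(P)$. It therefore orients exactly the identifiable edges.*

*The algorithm needs $O(p^2(p+e))$ oracle calls, where $e$ is the number of edges.*

Each call regresses one node on adjacent nodes. No search over subsets of neighbors is needed.

## 5. Limits of Pairwise Orientation

**Example 1.** Let $\lambda_j=1$, and let $(X_1,X_2,X_3)$ have density proportional to

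$$u_1u_2u_3(1+u_2)\exp\{-(1+u_1)(1+u_2)(1+u_3)\}. \tag{6}$$

Integrating out $x_3$ and then $x_2$ shows that

$$X_2=-\log(1+e^{X_1})+\varepsilon_2,\qquad X_3=-\log(1+e^{X_1})-\log(1+e^{X_2})+\varepsilon_3,$$

where $e^{\varepsilon_2}$ and $e^{\varepsilon_3}$ are standard exponential. Since (6) is symmetric in nodes 1 and 3, the order $(3,2,1)$ gives a CAM as well.

**Example 2.** Take blocks $B_0,\dots,B_{N+1}$, where $N\ge1$. The two end blocks are single nodes, and $B_i=\{a_i,b_i\}$ otherwise. Let $\lambda_j=1$ and $\Pi_i=\prod_{j\in B_i}(1+u_j)$. Put $w_i=u_j^2$ if $B_i=\{j\}$, and $w_i=u_{a_i}u_{b_i}(1+u_{a_i})$ otherwise.

Let the blocks form a Markov chain with initial density proportional to $w_0\Pi_0^{-2}e^{-\Pi_0}$ and transition density

$$w_i\,\Pi_{i-1}^2\exp\{-\Pi_{i-1}(\Pi_i-1)\}.$$

This is a gamma model of in-degree at most three. Indeed, $U_{a_i}$ and $U_{b_i}$ are exponential with rates $\Pi_{i-1}$ and $\Pi_{i-1}(1+u_{a_i})$, and the last node has shape two and rate $\Pi_N$.

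By induction, $B_i$ has density proportional to $w_i\Pi_i^{-2}e^{-\Pi_i}$, and consecutive blocks have joint density proportional to $w_{i-1}w_ie^{-\Pi_{i-1}\Pi_i}$. The backward transitions therefore have the same form as the forward ones. Reversing all $4N$ edges between blocks gives a second CAM.

**Proposition 1.** *Both examples satisfy Assumption 1, and Example 1 is faithful. In each, $\mathcal D(P)$ consists of exactly the two DAGs described. The submodel on every proper ancestral set of either DAG is identifiable.*

No single edge can be reversed in these models. In Example 2, the two DAGs differ in the parents of all $2N+2$ nodes. Hence no collection of moves of bounded size could replace the gamma move in Theorem 1.

Pairwise orientation can also fail for identifiable models. The population procedure of Huang and Zhou (2025, Algorithm 1) selects any undirected edge whose endpoints, given their known parents, follow a bivariate additive noise model violating the differential equation of Hoyer et al. (2008a). It orients the edge accordingly and makes each common neighbor a child of both endpoints. It is stated to recover the DAG of every restricted additive noise model.

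**Proposition 2.** *Replace $X_1$ in Example 1 by $\operatorname{arsinh}X_1$. The result is a faithful restricted additive noise model with order $(1,2,3)$. The procedure of Huang and Zhou can return the DAG with order $(3,2,1)$.*

Their proof shows that a correctly orientable edge always exists. The example shows that another edge can pass the same criterion in the wrong direction. Its noise is non-Gaussian, so it is not a counterexample to their consistency theorem for Gaussian CAMs.

## 6. Discussion

The ambiguity in a causal additive model has two origins: covered linear Gaussian edges and the choice of sources. The second can involve arbitrarily many nodes at once, but it adds only a polynomial cost to orientation.

Our results are at the population level. For fixed $p$, Algorithm 1 inherits the consistency of any test substituted for the oracle, but we give no rates. We compare DAGs within one Markov equivalence class. If $P$ is faithful to that class, this covers all its faithful representations, though unfaithful ones may exist outside the class. Finally, the proofs use additivity over parents, and we make no claim for functions with interactions.

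## Appendix A. Reversible Pairs

The following is essentially the list of Zhang and Hyvärinen (2009). We give a short proof that needs no condition on the zeros of derivatives.

**Lemma 1.** *Let $q$ be a probability density on $\mathbb R^2$ with*

$$\log q=\xi(x)+\nu(y-f(x))=\eta(y)+\mu(x-g(y)).$$

*Suppose that all six functions are smooth, $e^\nu$ and $e^\mu$ are probability densities, and $f$ is nonconstant. Then one of the following holds, with $u=e^{\lambda x}$ and $w=e^{\kappa y}$.*

*(a) The density $q$ is Gaussian, $f$ and $g$ are affine, and both noises are Gaussian.*

*(b) $q\propto u^aw^b\exp(-\alpha u-\beta w-\gamma uw)$ with $\alpha,\beta\ge0$ and $\gamma>0$. Both noises are log-gamma.*

*(c) $q\propto u^aw^b(A+Bu+Cw+Duw)^{-c}$ with $AD\ne BC$. The four coefficients are nonnegative and at most one vanishes. Both noises are log-F, and $\lambda,\kappa,a,b,c$ can be chosen to depend only on $\nu$ and $\mu$.*

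**Proof.** Put $\ell=\log q$, $\sigma=y-f(x)$ and $\tau=x-g(y)$. Then

$$-\ell_{xy}=f'(x)\nu''(\sigma)=g'(y)\mu''(\tau). \tag{7}$$

Let $I$ be a connected component of $\{f'\ne0\}$ and $J$ one of $\{\nu''\ne0\}$. The latter set is nonempty because $e^\nu$ is integrable. For $(x,\sigma)\in I\times J$, equation (7) keeps $\tau$ in one component $J'$ of $\{\mu''\ne0\}$.

We can therefore write $\nu''=\Phi(\nu')$ on $J$ and $\mu''=\Psi(\mu')$ on $J'$, with $\Phi$ and $\Psi$ smooth. Put $\varphi=\nu'(\sigma)$. The identity $\ell_{xx}=\Psi(\ell_x)$ becomes

$$\Psi(\xi'-f'\varphi)=\xi''-f''\varphi+(f')^2\Phi(\varphi),\qquad x\in I,\quad\varphi\in\nu'(J).$$

Two derivatives in $\varphi$ give $\Psi''(\xi'-f'\varphi)=\Phi''(\varphi)$. Differentiating this once in $x$, and separately once in $\varphi$, yields

$$\{\xi''(x)-f''(x)\varphi\}\,\Phi'''(\varphi)=0.$$

If $\xi''$ and $f''$ vanished throughout $I$, then $I=\mathbb R$ and $e^\xi$ would not be integrable. Hence $\Phi(\varphi)=q_2\varphi^2+q_1\varphi+q_0$ for some constants.

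A nonconstant solution of $\varphi'=\Phi(\varphi)$ cannot reach a zero of $\Phi$ in finite time, so $J=\mathbb R$. By symmetry, $J'=\mathbb R$ and $\Psi$ is a polynomial of degree at most two. Its quadratic coefficient is also $q_2$.

*Case $q_2=0$.* Here $\nu''\propto e^{\kappa\sigma}$ and $\mu''\propto e^{\lambda\tau}$ for some $\kappa,\lambda$. Separating variables in (7) gives

$$f'e^{-\kappa f}\propto e^{\lambda x},\qquad g'e^{-\lambda g}\propto e^{\kappa y}.$$

If exactly one of $\kappa,\lambda$ vanished, then $e^{-\kappa f}$ or $e^{-\lambda g}$ would be a positive nonconstant affine function on $\mathbb R$, which is impossible. If both vanish, $\ell$ has a constant Hessian and (a) holds. Otherwise $\ell_{xy}\propto uw$, and the linear equations $\ell_{xx}=\Psi(\ell_x)$ and $\ell_{yy}=\Phi(\ell_y)$ give the form in (b). The signs follow from integrability of the conditional densities.

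*Case $q_2\ne0$.* A nonconstant solution of $\varphi'=\Phi(\varphi)$ exists on all of $\mathbb R$ only if $\Phi$ has distinct real roots $\varphi_1,\varphi_2$. The function $W=q^{-q_2}$ satisfies $W_{yy}=q_1W_y-q_2q_0W$, whose characteristic roots are $-q_2\varphi_1$ and $-q_2\varphi_2$. An analogous equation holds in $x$. Thus $W$ is a linear combination of four products of exponentials, which is the form in (c).

Positivity makes the coefficients nonnegative, and dependence gives $AD\ne BC$. If $A=D=0$ or $B=C=0$, the density is exponential along a family of parallel lines and is not integrable. ∎

## Appendix B. Integrating Out Children

We write $\propto_x$ for equality up to a factor that does not depend on $x$. Throughout, $u=e^{\lambda x}$ with $\lambda\neq0$.

**Lemma 2.** *Let the density of $X$ given $Z=z$ be $\propto_x h(x)\exp\{-u\rho(z)\}$, where $h>0$ and $\rho$ are smooth and $\rho$ is nonconstant. If $X$ is additive given $Z$, then $h\propto u^ae^{-bu}$. Moreover, $U$ is conditionally gamma with rate $\rho+b$, and this rate is a product of univariate functions.*

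**Proof.** Write the conditional log-density as $\mu(x-H(z))$ with $H$ additive. Mixed derivatives give $\mu''(x-H(z))\,\partial_iH=\lambda u\,\partial_i\rho$. At a point where $\partial_i\rho\ne0$, this shows that $\mu''(x)\propto e^{\lambda x}$. Hence $(\log h)''$ is a multiple of $u$, which gives the form of $h$. The rate is proportional to $e^{-\lambda H}$. ∎

**Lemma 3.** *Let $q(x,y,z)=\bar q(x,z)\,e^{\nu(y-f(x)-F(z))}$, where all functions are smooth, $\bar q>0$, and $e^\nu$ is a probability density. Suppose that*

$$q\propto_x h(x)\exp\{-u\,\delta(y)D(z)\},$$

*where $\delta$ and $D$ are smooth and positive and $\delta$ is nonconstant. Then $\delta=c(d+w)$ with $w=e^{\kappa y}$, $\kappa\ne0$, $c>0$ and $d\ge0$. Given $(x,z)$, the variable $w$ is gamma with some shape $k>0$ and rate $c(r+u)D(z)$, where $r\ge0$ is constant. Finally,*

$$\bar q\propto_x h(x)(r+u)^{-k}\exp\{-cd\,uD(z)\}.$$

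**Proof.** Mixed derivatives give

$$f'(x)\,\nu''(y-f(x)-F(z))=\lambda u\,\delta'(y)D(z). \tag{8}$$

Since $\delta'\not\equiv0$, the function $f'$ has no zeros. Fix $z$ and write $\nu''(y-f(x)-F(z))=a(x)\delta'(y)$, where $a$ has no zeros. Differentiating in $x$ at one point, with $y$ free, gives $\nu'''=\kappa\nu''$ on $\mathbb R$ for a constant $\kappa$. Thus $\delta'\propto e^{\kappa y}$. Positivity of $\delta$ rules out $\kappa=0$ and gives the form of $\delta$.

The noise is then log-gamma, and $w$ has rate $\rho\propto e^{-\kappa f(x)}e^{-\kappa F(z)}$. By (8), $\partial_x\rho=c\lambda uD$, so $\rho=c(r(z)+u)D$. Because $\rho$ factorizes and is positive, $r$ is a nonnegative constant. Dividing $q$ by the conditional density of $y$, which is proportional to $(\rho w)^ke^{-\rho w}$, gives $\bar q$. ∎

**Lemma 4.** *Let $A$ be a set of nodes, let $t,v_1,\dots,v_m$ be further nodes with $m\geq1$, and put $Z_j=A\cup\{v_1,\dots,v_j\}$. Assume that:*

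- *$X_t$ has a smooth positive conditional density given $X_A$;*
- *each $X_{v_j}$ is additive given $Z_{j-1}\cup\{t\}$, and $X_t$ is additive given $Z_m$;*
- *for $0\le j\le m$, the law of $X_t$ given $X_{Z_j}$ depends on every coordinate of $X_{Z_j}$;*
- *$X_{v_m}$ is not independent of $X_{Z_{m-1}}$.*

*Then one of the following holds.*

*(i) $X_t$ is additive given $A$ with Gaussian noise, and each $X_{v_j}$ has Gaussian noise and depends affinely on $X_t$.*

*(ii) For suitable exponents $\lambda_t,\lambda_{v_j}$, there is a product $D(x_A)$ of positive nonconstant univariate functions with the following properties. Given $X_{Z_m}$, the variable $U_t$ is gamma with rate proportional to $D\prod_{l\le m}(d_l+u_{v_l})$. Given $X_{Z_{j-1}}$ and $X_t$, the variable $U_{v_j}$ is gamma with shape $k_j$ and rate proportional to $(r_j+u_t)D\prod_{l<j}(d_l+u_{v_l})$. The density of $X_t$ given $X_A$ is proportional in $x_t$ to*

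$$u_t^a\prod_{j=1}^m(r_j+u_t)^{-k_j}\exp\{-c\,u_tD(x_A)\}. \tag{9}$$

*Here $d_j,r_j,c\ge0$ and $r_m>0$. If $A\ne\varnothing$, then $c>0$.*

**Proof.** Let $q_j$ be the density of $(X_t,X_{v_1},\dots,X_{v_j})$ given $X_A$. It is smooth and positive. Write $x=x_t$, $y=x_{v_m}$ and $z=x_{Z_{m-1}}$. For almost every $z$, Lemma 1 applies to the conditional law of $(x,y)$. The noise laws determine which case occurs, so the case does not depend on $z$.

*Case (c) is impossible.* In the notation of Lemma 1, only the four coefficients can depend on $z$. The conditional scale of $w$ is $(A+Bu)/(C+Du)$. By additivity, it is a function of $u$ times a function of $z$. Since $AD\ne BC$, the ratios $A:B$ and $C:D$ are constant in $z$. By symmetry, so are $A:C$ and $B:D$. At most one coefficient vanishes, so all four are constant up to a common factor. Then $(x,y)$ is independent of $z$, contrary to the last hypothesis.

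*In case (a),* both $\partial_x\log q_m$ and the $x$-derivative of the conditional log-density of $y$ are affine in $(x,y)$ plus an additive function of $z$. Their difference is $\partial_x\log q_{m-1}$. Hence $X_t$ is additive given $Z_{m-1}$ with Gaussian noise. If $m\geq 2$, Lemma 1 now applies to $t$ and $v_{m-1}$, and must again give case (a). Iterating proves (i).

*In case (b),* $U_t$ given $X_{Z_m}$ is gamma with rate proportional to $D(x_A)\prod_l\delta_l(x_{v_l})$, where all factors are positive and nonconstant. Apply Lemma 3 to $v_m,\dots,v_1$ in turn. If $Z_{j-1}\ne\varnothing$, then $d_j>0$, because otherwise $X_t$ would be independent of $X_{Z_{j-1}}$. So the iteration can continue. It gives the stated rates, formula (9), and $c>0$ when $A\neq\varnothing$.

It remains to show $r_m>0$. As a function of $(x,y)$, the density $q_m$ is proportional to

$$u^aw^{k_m}\exp\{-\widetilde D(z)(d_mu+uw+r_mw)\}$$

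for some $\widetilde D>0$. If $r_m=0$, integrating out $x$ leaves a multiple of $w^{k_m}(d_m+w)^{-a}$. Then $y$ would be independent of $z$, a contradiction. ∎

**Lemma 5.** *Let $G\in\mathcal D(P)$. Let $t$ be a sink of some $H\in[\mathcal E]$, and suppose that $X_t$ is additive given $\mathrm{pa}_H(t)$. Put $A=\mathrm{pa}_G(t)$, and list the children of $t$ in $G$ in topological order as $v_1,\dots,v_m$.*

*If $m\ge1$ and $Z_{m-1}\neq\varnothing$, then Lemma 4 applies. In case (i), the edges $t\to v_1,\dots,t\to v_m$ can be reversed in turn by Gaussian moves. Case (ii) requires $A=\varnothing$. In particular, if $t$ has a parent in $G$, Gaussian moves make $t$ a sink without changing the sources or any edge not incident to $t$.*

**Proof.** We first show that $\mathrm{pa}_G(v_j)=Z_{j-1}\cup\{t\}$. Every other parent of $v_j$ is adjacent to $t$, since otherwise $t\to v_j$ would lie in a v-structure and hence in $H$. Conversely, every $i\in Z_{j-1}$ is adjacent to $v_j$, since otherwise $i\to t\leftarrow v_j$ would be a v-structure of $H$ but not of $G$. Acyclicity gives the claim.

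Thus each edge $t\to v_j$ is covered once the preceding ones have been reversed. After $j$ reversals, $t$ has parents $Z_j$ and $v_j$ has parents $Z_{j-1}$. By (F1) and Assumption 1, the dependence hypotheses of Lemma 4 hold.

A Gaussian move on $i\to j$ refactorizes a conditional bivariate normal law with constant covariance and additive means. It therefore yields a member of $\mathcal D(P)$ in which $i$ and $j$ still have Gaussian noise, and it changes no other equation. This proves the assertion in case (i).

In case (ii) with $A\ne\varnothing$, the function $cD$ in (9) is nonconstant. Since $X_t$ is additive given $A$, Lemma 2 says that $\prod_j(r_j+u)^{-k_j}$ is a multiple of a power of $u$ times an exponential in $u$. This is impossible, because all $k_j$ are positive and $r_m>0$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

*The moves stay in $\mathcal D(P)$.* Gaussian moves were treated in Lemma 5. Under (3), each of $U_i,U_j$ follows a scale family given the other, which covers beta moves. Under (4), the density (2) equals its primed version with source density proportional to $e^{-b'u_{s'}}h_{s'}/h'_{s'}$. This covers gamma moves.

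We also need the converse of the last statement. Suppose that two gamma models on $R$ have the same law, the same $\lambda_j$, and sources $s\neq s'$. Taking logarithms in (2) shows that $E'-E$ is a sum of univariate functions. Being multi-affine with no constant term, it is linear in $u$.

For $i\notin\{s,s'\}$, the function $\log(h_i'/h_i)$ is therefore affine in $u_i$. It grows at most logarithmically, so it is constant. Both $h_i$ and $h_i'$ have leading coefficient one at infinity, so they are equal. The remaining terms give (4).

*The moves suffice.* Let $G,G'\in\mathcal D(P)$. We use induction on $p$. It is enough to turn some sink of $G'$ into a sink of $G$ by moves. We can then delete it, because moves in the remaining submodel are also moves in the full model.

If a sink of $G'$ is isolated, there is nothing to do. If it has a parent in $G$, Lemma 5 applies. So assume that every sink of $G'$ is a non-isolated source of $G$.

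*Step 1: the shape of the graph.* Every sink of $G'$ lies in a root component. Root components are ancestral, and every node is a sink or an ancestor of one. Hence all components are root components. Fix one of them, $K$. Since $G$ has a unique source $t_1$ in $K$, this node is the unique sink of $G'$ in $K$.

Define recursively $S_k=\mathrm{pa}_{G'}(t_k)$, which is a clique, and let $t_{k+1}$ be its last node in $G'$. Put $T_k=\{t_1,\dots,t_k\}$. Then $S_k\setminus\{t_{k+1}\}\subseteq S_{k+1}$.

By induction, $t_{k+1}$ is the unique sink of $G'$ on $K\setminus T_k$, since any new sink must be a parent of $t_k$. Consequently, $S_k$ is the set of all nodes outside $T_k$ that are adjacent to $T_k$.

We claim that $T_k\cup S_k$ is ancestral in $G$. Let $i\in S_k$ be adjacent to $v\notin T_k\cup S_k$. Take a shortest path from $t_1$ to $i$ through $T_k$, and append $v$. This path is induced, so (F3) gives $i\to v$ in $G$. The claim follows.

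List $S_{k+1}\setminus S_k$ in the order of $G$ as $v_1,\dots,v_m$. These nodes are not adjacent to $T_k$, and they form a clique with $S_k$. The claim for $k$ and $k+1$ gives

$$\mathrm{pa}_G(v_j)=S_k\cup\{v_1,\dots,v_{j-1}\}. \tag{10}$$

The set $S_1$ is nonempty, and $|S_k|$ falls by at most one at each step. So there is a first index $n$ with $|S_n|=1$. The set $R=T_n\cup S_n$ is ancestral in $G$.

Let $G''$ agree with $G'$ inside $R$ and with $G$ elsewhere. It is acyclic and all its parent sets are cliques, so $G''\in[\mathcal E]$. It has $t_1$ as a sink. The density of its source $t_{n+1}$ is the density of $X_R$ divided by the conditional densities of $t_1,\dots,t_n$, and so is smooth and positive. Hence $G''\in\mathcal D(P)$.

If $n=1$, Lemma 1 shows that $G''$ arises from $G$ by one move. If $n\ge2$, apply Lemma 5 to $t_1$. In case (i), Gaussian moves make $t_1$ a sink. It remains to treat case (ii).

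*Step 2: the gamma form propagates.* We prove the following for $k\le n$, with one common choice of exponents:

> Every node of $(T_k\cup S_k)\setminus\{t_1\}$ is a gamma node in $G$, and every node of $T_k$ is a gamma node in $G'$.

For $k=1$, this is case (ii) of Lemma 4. Suppose it holds for some $k<n$. By (2), the log-density on $T_k\cup S_k$ is a sum of univariate functions and a multi-affine polynomial in $u$. Subtract the conditional log-densities of $t_1,\dots,t_k$ in $G'$, and fix the values of these nodes. This shows that the log-density on $S_k$ has the same form.

Put $t=t_{k+1}$ and $A=S_k\setminus\{t\}$, which is nonempty. The density of $X_t$ given $X_A$ is then proportional in $x_t$ to

$$h(x_t)\exp\{-u_t\rho(x_A)\}, \tag{11}$$

where $\rho$ is multi-affine in $u_A$. By (F3) and Assumption 1, no conditional independence holds within a clique of $K$. In particular, $\rho$ is nonconstant.

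If $m=0$ in (10), Lemma 2 shows that $U_t$ is gamma in $G'$. Its rate $D$ has product form and differs from $\rho$ by a constant.

If $m\ge1$, Lemma 4 applies by (10). A nonzero mixed derivative of the logarithm of (11) is proportional to $u_t$, which excludes case (i). Comparing the mixed derivatives from (9) and (11) shows that the two exponents of $t$ agree and that $cD-\rho$ is constant.

In both cases, $D$ is multi-affine in $u_A$ and is a product of positive nonconstant univariate functions. Hence $D\propto\prod_{i\in A}(d_i+u_i)$ with $d_i\ge0$. So $t$ is a gamma node in $G'$, and $v_1,\dots,v_m$ are gamma nodes in $G$. This completes the induction on $k$.

For $k=n$, both $G$ and $G''$ carry gamma models on $R$. A gamma move therefore takes $G$ to $G''$, in which $t_1$ is a sink. ∎

### C.2 Proof of Theorem 2

Let $G$ and $G'$ have the same sources, and let $t$ be a sink of $G'$. If $t$ is a source of $G$, it is also a source of $G'$ and hence isolated. Otherwise, Lemma 5 makes $t$ a sink of $G$ by Gaussian moves that preserve the sources. Delete $t$ and apply induction. ∎

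### C.3 Proof of Corollary 1

By (4), the source in a gamma move has a density of the form (5). So does the source in a beta move, because integrating (3) gives $u_i^a(A+Bu_i)^{b-c}(C+Du_i)^{-b}$.

A density of the form (5) has an exponential tail in $x$ as $u\to0$, so it is not Gaussian. Any source created by a Gaussian move is Gaussian. Hence only Gaussian moves ever become available, which proves (a).

For (b), Definition 2 shows that no move reverses an edge at $j$ unless the stated exception holds. All other moves leave the equation of $j$ unchanged. ∎

### C.4 Proof of Theorem 3

Let $G\in\mathcal D(P)$, and let the protected set contain the source of $G$ in $K$, if there is one. Suppose that Peel has reduced $K$ to $K'$. Form $G^{K'}$ from $G$ by directing each edge of $K$ with a deleted endpoint toward the endpoint deleted first. We claim that $G^{K'}$ belongs to $\mathcal D(P)$ and has the same sources as $G$.

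This holds initially. Suppose it holds for $K'$, and let $t$ be deleted next. As $t$ is unprotected, it has a parent in $G^{K'}$. Restrict the model to the smallest ancestral set containing $K'$. There, $t$ is adjacent only to $\mathrm{pa}(K)$ and to its neighbors in $K'$. The latter form a clique, so by (F2) making $t$ a sink gives an equivalent DAG. Lemma 5 now proves the claim for $K'\setminus\{t\}$.

It follows from the claim that every sink of $G$ restricted to $K'$ is removable.

*(a)* Let $T$ be the set of sources of $G$ in $K$. A run of $\mathrm{Peel}(K,T)$ can stop only when all sinks of $G$ on $K'$ lie in $T$, which means $K'=T$.

Conversely, suppose that $K$ is a root component and a run leaves only $s$. In the resulting orientation, each deleted node is additive given its parents, and these parents form a clique. The density of $X_s$ is the smooth positive density of $X_K$ divided by these conditional densities. So the orientation is valid on $K$. By (F2), valid orientations of different components combine freely.

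*(b)* If $j\to i$ is marked, it occurs in $G^{K'}$ for a suitable $G$. Conversely, let $G\in\mathcal D(P)$ contain $j\to i$, and let $T$ be its set of sources in $K$. Then $T\in\mathcal T_K$.

Suppose that $\mathrm{Peel}(K,T\cup\{j\})$ stops with $i\in K'$. Follow directed edges of $G$ from $i$ to a sink of $G$ on $K'$. This node is removable, and it is neither $j$ nor a source. So the run would not have stopped, a contradiction.

Finally, there are $O(p^2)$ runs. Within a run, a node is retested only after a neighbor is deleted, so at most $p+e$ calls are needed. ∎

### C.5 Proof of Proposition 1

In both examples, the density on each maximal clique has the form $\prod_jh_j(u_j)\exp\{-\prod_j(1+u_j)\}$. Its marginal on a subset $Q$ is

$$\prod_{j\in Q}h_j(u_j)\;L\Big(\prod_{j\in Q}(1+u_j)\Big),$$

where $L$ is the Laplace transform of a measure on $[1,\infty)$. If two nodes of $Q$ were independent given the rest of $Q$, then $\log L(e^\sigma)$ would be affine for $\sigma>0$. This is impossible, since $L$ decays at least exponentially. The DAGs have no v-structures, so Assumption 1 follows. For Example 1, which is a single clique, this also proves faithfulness.

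No noise is Gaussian. By Theorem 2, each of the two DAGs is therefore the only member of $\mathcal D(P)$ with its source. We exclude other sources by Theorem 3(a).

In Example 1, protect node 2 and delete node 3. The remaining density is proportional to $u_1u_2(1+u_1)^{-1}e^{-(1+u_1)(1+u_2)}$. By Lemma 2, node 1 is not removable.

In Example 2, protect a node of $B_i$ with $1\le i\le N$. The forward DAG lets us delete all later blocks, and the backward DAG all earlier ones. The remaining density is proportional to

$$u_{a_i}u_{b_i}(1+u_{a_i})^{-1}(1+u_{b_i})^{-2}e^{-\Pi_i}.$$

By Lemma 2, neither node is removable.

Finally, a proper ancestral set of either DAG omits its unique sink, which is the source of the other DAG. A second representation of that submodel would thus extend to a third member of $\mathcal D(P)$. ∎

### C.6 Proof of Proposition 2

Transforming the source preserves faithfulness and the CAM with order $(1,2,3)$. It also preserves the law of $(X_2,X_3)$. By the symmetry of (6), this pair follows an additive noise model in the direction $3\to2$.

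For a cause $x$ and an effect $y$ with joint log-density $\ell$, the differential equation of Hoyer et al. (2008a) is $\partial_x(\ell_{xx}/\ell_{xy})=0$. The model is restricted if this equation fails for $1\to2$, for $1\to3$ given node 2, and for $2\to3$ given node 1. We show that it fails in these cases and for the marginal pair $3\to2$.

In all four cases $\ell=\eta(x)+y-r(x)e^y$, so

$$\ell_{xx}/\ell_{xy}=r''/r'-e^{-y}\eta''/r'.$$

The equation holds only if both $r''/r'$ and $\eta''/r'$ are constant.

- For the two edges out of node 1, $r\propto1+e^{\sinh x}$ and $r''/r'=\tanh x+\cosh x$.
- For $2\to3$ given node 1, $\eta''/r'=(1+u_1)^{-1}(1+e^x)^{-2}-1$.
- For the marginal pair $3\to2$, $\eta''/r'=-(1+e^x)^{-2}-1$.

None of these is constant. The CPDAG is complete and undirected, so the procedure may select the edge between nodes 2 and 3 first. It then orients $3\to2$ and makes node 1 a child of both. ∎

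## References

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541, 1997.

B. C. Arnold, E. Castillo and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 42:2526–2556, 2014.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, 1995.

M. Hamza and P. Vallois. On Kummer's distribution of type two and a generalized beta distribution. *Statistics and Probability Letters*, 118:60–69, 2016.

P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS*, 2008a.

P. O. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda and S. Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. In *UAI*, 2008b.

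S. Huang and Q. Zhou. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.

Y. Ni. Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.

J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

A. Piliszek and J. Wesołowski. Kummer and gamma laws through independences on trees: Another parallel with the Matsumoto–Yor property. *Journal of Multivariate Analysis*, 152:15–27, 2016.

D. Rothenhäusler, J. Ernest and P. Bühlmann. Causal inference in partially linear structural equation models. *Annals of Statistics*, 46:2904–2938, 2018.

R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579, 1984.

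T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.
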